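\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sX}{\mathcal X}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\sH}{\mathcal H}
\newcommand{\sP}{\mathcal P}
\newcommand{\sA}{\mathcal A}
\newcommand{\Sm}{\mathsf S}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Task-Agnostic Local Privacy Is Almost Free:\\ One Release for All Symmetric Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset published once under Local Differential Privacy (LDP) must serve tasks that are unknown at publication time. We prove that this costs little. We give an explicit mechanism, with no parameter other than the privacy level, that competes with the best noninteractive protocol on \emph{every} symmetric learning problem. For categorical features, symmetric means invariant under reordering the attributes and renaming their values, and the bounded loss is arbitrary. For real features of unit norm, it means invariant under rotations, and the loss is Lipschitz. If a protocol built for such a problem reaches excess risk $\alpha$ with $n$ users, our release reaches $O(\alpha\log(n/\alpha))$ with $\tilde O(n)$ users. The overhead is at most logarithmic in the dimension, and the loss need not be convex. For real features in dimension $O(\log(n/\alpha))$, the competing protocol is required to accept two extra features. We also show that a logarithmic overhead is necessary, that without symmetry the overhead is exponential in the dimension, and that adding Gaussian noise is far from universal.
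\end{abstract}

\section{Introduction}

In Local Differential Privacy (LDP), each person randomizes their own record, so that no curator has to be trusted \cite{KLNRS,DJW}. A protocol is \emph{noninteractive} when all messages are sent in one round. A noninteractive protocol may still be designed around a given loss and model. A release is \emph{task-agnostic} when it is made before the task is chosen, which is what a reusable public dataset requires.

Dufraiche, Mangold, Perrot and Tommasi \cite{DMPT} recently showed that a task-agnostic release can support consistent learning. They view Gaussian noise and Randomized Response as transforms of the loss, and invert them to obtain unbiased gradients. This yields a rate $O(1/n)$ for strongly convex risks whose losses are very regular in the features. Their work leaves the basic design question open. Which mechanism should be used when the task is unknown, and how many more users does it need than a mechanism designed for the task?

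Every task has its own best randomizer, and for most tasks we do not know what it is. We show that this knowledge is not needed. One mechanism is nearly as good as all of them, provided that the task does not single out a coordinate system.

\paragraph{Contributions.}
Our mechanism applies Randomized Response to one Fourier feature of the record, whose frequency is spread almost evenly over all scales. We prove the following.
\begin{itemize}
\item This release matches every noninteractive LDP protocol on every symmetric task, up to polylogarithmic factors (Section~\ref{sec:main}). The comparison is made task by task. It covers decision trees and halfspaces under the zero-one loss, neural networks and clustering, as well as convex models.
\item Once coordinates are chosen at random, any private message is essentially at most polylogarithmically more informative than ours (Section~\ref{sec:spectrum}). The reason is that a bounded measure cannot concentrate its spectrum on one degree.
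\item An inequality between informations implies an inequality between excess risks, for every bounded loss and with no dependence on the size of the model (Section~\ref{sec:transfer}).
\item Neither a logarithmic overhead nor the symmetry can be avoided (Section~\ref{sec:limits}).
\end{itemize}
These results concern sample complexity. Each user performs $O(p)$ operations in dimension $p$, but our general learner comes from a minimax argument, and we do not claim that it is efficient.

\subsection{Related Work}

\paragraph{Task-Specific Noninteractive LDP.}
Protocols for convex losses appear in \cite{STU,ZMW,WGSX}. Interaction can save exponentially many users \cite{KLNRS,DF}, so noninteractive protocols are the relevant benchmark for a one-time release. Edmonds, Nikolov and Ullman \cite{ENU} show that factorization mechanisms are nearly optimal for linear queries and agnostic classification. Their randomizer is computed from the workload. Nam, Park and Lee \cite{NPL} use symmetry to simplify the search for the best channel for a given decision problem. In our work, the channel stays the same as the problem varies.

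\paragraph{Task-Agnostic and Universal Mechanisms.}
Reusable releases based on additive noise and corrected losses are studied in \cite{DMPT,LCQ}. Fourier coefficients have been released for marginals \cite{CKS}, and random Fourier features \cite{RR} for kernel regression \cite{ZMW}. Our mechanism is of this type, with a particular law for the frequency. In the central model, an exactly universal mechanism exists for one count \cite{GRS} but not for richer queries \cite{BN}. Zhang \cite{Zhang} considers decisions about a single private state with $K$ values, and finds a price of universality of $2^{K-1}-1$. We know of no published release that is nearly optimal for each member of a general family of learning problems.

\paragraph{Information and Risk.}
Our transfer argument builds on the information-ratio method \cite{RVR16}. Replacing a model by its conditional mean given the learning target is a known device from that literature \cite{FRSS}, whose methods Chen and Rakhlin apply to interactive LDP \cite{CR}. Targets of low information appear in \cite{RVR22,AVR}. The step we add is to let the competing protocol compress the target, and to repeat this compression.

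\section{Privacy Setting and Notations}
\label{sec:setting}

\paragraph{Notations.}
Records are pairs $z=(x,y)\in\sZ=\sX\times\{-1,1\}$. We write $\ip f\mu=\int f\,d\mu$, and $\|\mu\|_1$ for the total mass of $|\mu|$. Mutual information $I$ is in nats. The letters $c,C$ denote positive absolute constants that may change from line to line. All spaces are standard Borel and all maps are measurable. We consider two feature spaces, each with a set $G$ of coordinate changes acting on $x$ only.
\begin{itemize}
\item[(C)] \emph{Categorical features.} Here $\sX=\mathbb Z_q^p$ with $p,q\ge2$. The group $G$ permutes the $p$ attributes and, separately for each attribute, its $q$ values.
\item[(R)] \emph{Real features.} Here $\sX$ is the unit sphere of $\R^p$ with $p\ge3$. The set $G$ consists of the linear isometries $\R^p\to\R^{p'}$, where $p'\in\{p,p+2\}$. Unless stated otherwise $p'=p$, so that $G$ is the orthogonal group.
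\end{itemize}

\paragraph{Tasks.}
We identify a model $\theta$ with its loss function $h=\ell(\theta,\cdot,\cdot)$. A \emph{task} consists of a set $\sH$ of functions $\sZ\to[0,1]$, compact in the supremum norm, and a convex set $\sP$ of distributions on $\sZ$. In case (R), the functions are $L$-Lipschitz in $x$ for some $L\ge1$, and $\sP$ contains all distributions. Let $\opt(P)=\min_{h\in\sH}\ip hP$. A procedure with output $\hat h\in\sH$ has \emph{accuracy} $\alpha$ if
\[
\E\ip{\hat h}P\le\opt(P)+\alpha\qquad\text{for all }P\in\sP .
\]
A task is \emph{symmetric} if $\sH$ and $\sP$ are invariant under $G$.

\paragraph{Privacy.}
We fix $\epsilon\in(0,1]$. A randomizer $R$ is $\epsilon$-LDP if $\Pr(R(z)\in B)\le e^\epsilon\Pr(R(z')\in B)$ for all $z,z'$ and all events $B$. In a \emph{protocol}, $n$ users hold i.i.d.\ records from $P$ and each applies an $\epsilon$-LDP randomizer. The randomizer may depend on the task, on the user's index and on a public random seed, but not on other messages. The server computes $\hat h$ from the messages and the seed.

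\begin{definition}[Coordinate-free protocol]
A protocol is \emph{coordinate-free} with accuracy $\alpha$ if, for every $g\in G$, it has accuracy $\alpha$ when the users apply their randomizers to $(gx_i,y_i)$ and the server is told $g$. The randomizers may not depend on $g$.
\end{definition}

For a symmetric task this is no restriction. Any protocol becomes coordinate-free if the server replaces its output $\hat h$ by $\hat h\circ g$.

\begin{example}[Categorical features]
Decision trees of a given size, decision lists, DNF formulas, juntas, and halfspaces or fully connected networks on one-hot encodings give symmetric tasks, under any bounded loss of the prediction and the label.
\end{example}

\begin{example}[Real features]
Suppose that $x$ enters the loss only through $Wx$, with a bound on the Frobenius norm, the spectral norm or the row norms of $W$. The task is then symmetric. This includes linear models over a Euclidean ball, fully connected networks and $k$-means. A protocol for the same model in dimension $p+2$ is coordinate-free with $p'=p+2$, because the server can replace $W$ by $Wg$.
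\end{example}

\section{A Universal Release}
\label{sec:main}

\begin{definition}[Scale-free release]
Independently of their record, the user draws a uniform phase $\phi\in[0,2\pi)$, a uniform $b\in\{0,1\}$ and a frequency $\omega$, all independent.
\begin{itemize}
\item[(C)] Draw $k\in\{0,\dots,p\}$ with probability proportional to $1/(1+\min\{k,p-k\})$. Let $\omega$ be $2\pi/q$ times a uniform element of $\mathbb Z_q^p$ with exactly $k$ nonzero entries.
\item[(R)] Draw $\log\tau$ from the standard Cauchy law, and then $\omega\sim\mathcal N(0,\tau I_p)$.
\end{itemize}
Let $F(x,y)=y^b\cos(\omega^\top x+\phi)$ and $c_\epsilon=\tanh(\epsilon/2)$. The user publishes the \emph{report} $O=(\omega,\phi,b,B)$, where $B\in\{-1,1\}$ has mean $c_\epsilon F(x,y)$.
\end{definition}

The release is $\epsilon$-LDP since $(1+c_\epsilon)/(1-c_\epsilon)=e^\epsilon$. It depends neither on the task nor on the number of users.

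Throughout the paper, $n\ge2$ and $\beta\in(0,1/2]$. We set
\[
\Lambda=\log(n/\beta),\qquad
\Gamma=\begin{cases}\Lambda^2\log p&\text{in case (C)},\\ \Lambda^2\log^2(L\Lambda/\beta)&\text{in case (R)}.\end{cases}
\]
In case (R) we assume that
\begin{equation}\label{eq:dim}
p\ge C_0\Lambda\qquad\text{or}\qquad p'=p+2,
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[Universality of the scale-free release]\label{thm:main}
Suppose that a task has a coordinate-free $\epsilon$-LDP protocol with $n$ users and accuracy $\alpha$. Then there are learners that see only scale-free reports and have the following guarantees.
\begin{enumerate}
\item[(i)] For every integer $r\ge1$, accuracy $(r+1)(\alpha+\beta)+2\beta$ is reached with $Cr(n/\beta^2)^{1/r}\,n\Gamma$ reports.
\item[(ii)] If $\sH$ has a $\beta$-net of size $N$, accuracy $\alpha+4\beta$ is reached with $Cn\Gamma\log(2N)/\beta^2$ reports.
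\item[(iii)] In case (C), item (ii) still holds if the protocol and the learner have outputs in a larger compact class. It also holds for realizable learning, where $\sH$ is finite, $N=|\sH|$, and $\sP$ is the possibly nonconvex set $\{P:\opt(P)=0\}$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:transfer}. Take $\beta=\alpha\le1/2$ and $r=\lceil\Lambda\rceil$ in (i). The accuracy is then $O(\alpha\log(n/\alpha))$, and the number of reports is
\[
O\big(n\Lambda^3\log p\big)\ \text{ in case (C)},\qquad
O\big(n\Lambda^3\log^2(L\Lambda/\alpha)\big)\ \text{ in case (R)}.
\]
Item (ii) is the better bound when $n$ grows exponentially in $1/\alpha$, since it loses no factor in accuracy.

\begin{remark}[Approximate privacy]
The competing protocol may be $(\epsilon,\delta)$-LDP, as in \cite{DMPT}, if $\alpha$ is replaced by $\alpha+n\delta$. This is the usual reduction to pure privacy \cite{BNS}; see Appendix~\ref{app:dom}.
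\end{remark}

\section{Privacy as a Spectrum}
\label{sec:spectrum}

Let $K_k(x,x')$ be the zonal function of degree $k$, normalized by $K_k(x,x)=1$. It is a Krawtchouk polynomial in case (C) and a Gegenbauer polynomial in case (R); Appendix~\ref{app:zonal} recalls the definitions. The \emph{energy} of a signed measure $\mu$ on $\sX$ at degree $k$ is
\[
e_k(\mu)=\iint K_k\,d\mu\,d\mu\in\big[0,\|\mu\|_1^2\big].
\]
In random coordinates, the information in a private message is controlled by a weighted average of the energies of a difference of distributions. A dedicated protocol can put all its weight on its preferred degree $k$. The scale-free release gives that degree a weight of only about $1/k$, so it appears to lose a factor $k$. The next lemma shows that the other degrees make up for this loss.

\begin{lemma}[No degree is isolated]\label{lem:flat}
Let $\eta\in(0,1/2)$ and $\|\mu\|_1\le2$. In case (C) with $q=2$, assume $k\le p/2$. In case (R), assume $p-1\ge17\log(2/\eta)$. Then
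\[
e_k(\mu)\le C\log^2(2/\eta)\Big(\sum_{j\le k}\frac{e_j(\mu)}{j+1}+\eta\Big).
\]
\end{lemma}
\begin{proof}[Sketch of proof]
Consider the degrees $j\in(k/2,k]$ with the parity of $k$. For fixed $x,x'$, the function $j\mapsto K_j(x,x')$ is either negligible there or close to a polynomial of degree $O(\log(2/\eta))$. Hence $j\mapsto e_j(\mu)$ is close to such a polynomial. It is also nonnegative, so its maximum is controlled by its average. Appendix~\ref{app:flat} has the details.
\end{proof}

We now turn a protocol into a randomized map $\sA$ on distributions. In case (C), let $\Sm$ be the identity. In case (R), let $\Sm$ perturb $x$ by the Poisson kernel of the sphere with parameter $\rho=1-\beta^2/(8L^2)$. To compute $\sA(P)$, draw $g\in G$ uniformly and run the protocol, with this $g$, on $n$ records from $\Sm P$.

\begin{theorem}[Information domination]\label{thm:dom}
For every protocol with $n$ users and every random distribution $P$,
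\[
I(P;\sA(P))\le\min\big\{n,\ M\,I(P;O)+\beta^2\big\},\qquad M=Cn\Gamma ,
\]
where $O$ is the scale-free report of one record drawn from $P$.
\end{theorem}
\begin{proof}[Sketch of proof]
Each message carries at most $O(\epsilon^2)$ times an average of the energies of $P-\E P$, with weights chosen by the protocol. A report carries at least a constant times $\epsilon^2$ times their scale-free average. Lemma~\ref{lem:flat} compares the two. In low dimension, the two extra features directly force the weights of the protocol to be spread out. See Appendix~\ref{app:dom}.
\end{proof}

\section{From Information to Risk Minimization}
\label{sec:transfer}

Theorem~\ref{thm:dom} does not say that the messages of the protocol can be simulated from ours. Our reports could carry a lot of information, all of it about aspects of $P$ that do not matter for the task. The next theorem overcomes this. It applies to any channel $Q$ whose output laws have densities with respect to a common $\sigma$-finite measure.

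\begin{theorem}[Transfer of learning guarantees]\label{thm:transfer}
Let $\sA$ be a randomized map from distributions on $\sZ$ to a compact class $\sH$, and let $M\ge1$. Suppose that, for every random $P$ and $O\sim QP$,
\begin{equation}\label{eq:dom}
I(P;\sA(P))\le M\,I(P;O)+\beta^2 .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that $\sA$ has accuracy $\alpha$ on a convex set $\sP$, and that $I(P;\sA(P))\le D$ for every random $P$. Let $r\ge1$ and $\gamma=\max\{2,(D/\beta^2)^{1/r}\}$. Then some learner has accuracy $(r+1)\alpha+2\beta$ from $r\lceil\gamma M\rceil$ outputs of $Q$.
\item[(ii)] Let $\sP_1,\dots,\sP_N$ be convex sets and let $h_1,\dots,h_N:\sZ\to[0,1]$. Suppose that $\E\ip{\sA(P)}P\le\ip{h_i}P+\alpha$ for all $i$ and $P\in\sP_i$. Let $\gamma=\max\{2,\beta^{-2}\log N\}$. Then some learner satisfies the same inequalities, with $\alpha+2\beta$ in place of $\alpha$, from $\lceil\gamma M\rceil$ outputs of $Q$.
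\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
Fix a prior on $P$, and let $U$ be a good hypothesis that carries $D$ nats about $P$. Among the next $\gamma M$ outputs, one reveals at most $D/(\gamma M)$ nats about $U$. At that time, let $P'$ be the conditional mean of $P$ given $U$ and the earlier outputs. By linearity of the risk, $U'=\sA(P')$ is worse than $U$ by at most $\alpha$. By \eqref{eq:dom}, it carries at most $D/\gamma+\beta^2$ nats beyond those outputs. After $r$ such steps the target carries almost no further information, so the learner can sample it from its posterior. Appendix~\ref{app:transfer} has the full argument.
\end{proof}

For instance, \eqref{eq:dom} holds with $M=n$ if $\sA$ uses $n$ outputs of a channel $Q'$ and $Q$ is \emph{less noisy} than $Q'$ in the sense of K\"orner and Marton \cite{KM}. A less noisy channel is thus nearly as good for every task.

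\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Poisson kernel moves $x$ to a point $x'$ with $\E\, x^\top x'=\rho$. Hence $\E\|x-x'\|\le\sqrt{2(1-\rho)}=\beta/(2L)$, and $\Sm$ changes each risk by at most $\beta/2$. It follows that $\sA$ has accuracy $\alpha+\beta$. By Theorem~\ref{thm:dom}, it satisfies \eqref{eq:dom} with $M=Cn\Gamma$, and we may take $D=n$.

Item (i) is now Theorem~\ref{thm:transfer}(i). For item (ii), apply Theorem~\ref{thm:transfer}(ii) with $\sP_i=\sP$ and with $h_1,\dots,h_N$ the $\beta$-net. This does not require the outputs of $\sA$ to lie in the comparison class. For realizable learning, enumerate $\sH=\{h_1,\dots,h_N\}$ and take $\sP_i=\{P:\ip{h_i}P=0\}$.
\end{proof}

\subsection{Inverting the Transform}

For a single statistic, such as a loss or a coordinate of a gradient, a linear correction in the spirit of \cite{DMPT} is enough.

\begin{proposition}[Linear correction]\label{prop:inv}
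Let $f:\sZ\to[0,1]$ be a function, $L$-Lipschitz in $x$ in case (R). Suppose that a coordinate-free protocol with $n$ users estimates $\ip fP$ with mean absolute error at most $\alpha\le1/20$ for every $P$. Take $\beta=\alpha$. Then there are a constant $a$ and a function $w(\omega,\phi,b)$ with $\E w^2\le C\alpha^2n\Gamma$ such that
\[
\big|\E[a+wB\mid z]-f(z)\big|\le4\alpha\qquad\text{for every }z\in\sZ .
\]
\end{proposition}

Averaging $a+wB$ over $\lceil n\Gamma\rceil$ reports therefore gives error $O(\alpha)$. The proof, in Appendix~\ref{app:inv}, combines Theorem~\ref{thm:dom} with the duality of Donoho and Liu \cite{DL}.

\section{Limits of Universality}
\label{sec:limits}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\sX=\mathbb Z_2^p$. In (i) and (ii), fix any $\epsilon$-LDP randomizers for $m$ users, possibly with a public seed.
\begin{enumerate}
\item[(i)] If $m\epsilon^2\ge p\,8^p$, there is a symmetric task on which no learner using these messages is more accurate than a dedicated protocol with $\lceil Cm/p\rceil$ users.
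\item[(ii)] There is a task, not necessarily symmetric, that $O(\epsilon^{-2})$ users solve with accuracy $1/4$, and for which these messages give accuracy $1/4$ only if $m\ge c\,2^p/\epsilon^2$.
\item[(iii)] Encode the attributes as $\pm1$ and add $\mathcal N(0,\sigma^2I_p)$ noise. There is a symmetric task that $O(\epsilon^{-2})$ users solve with accuracy $1/4$, and for which this release needs at least $\sigma^p/2$ users, even with exact labels.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Taking $\epsilon=1$ and $m=p\,8^p$ in (i) shows that every release has overhead $\Omega(\log m)$ on some symmetric task. In (iii), the calibration used in \cite{DMPT} has $\sigma^2\ge p$, so that release needs at least $p^{p/2}/2$ users.

\section{Conclusion}

For symmetric learning problems, knowing the task before the data is collected saves only polylogarithmic factors in one round of LDP. The same is true of shared randomness and of user-specific randomizers, since the scale-free release uses neither. Any protocol found later for such a problem will imply a guarantee for data already published in this form.

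We leave open the exact power of the logarithm, and whether the factor $r+1$ in Theorem~\ref{thm:main}(i) can be removed. It would also be useful to know when an efficient protocol yields an efficient learner, and what happens for large $\epsilon$.

\appendix

\section{Definitions and Classical Facts}
\label{app:zonal}

\paragraph{Categorical features.}
Let $d$ be the Hamming distance between $x$ and $x'$. Let $J$ be the size of the intersection of a uniform $k$-subset of $\{1,\dots,p\}$ with a fixed $d$-subset. For $\omega$ drawn as in the release, given $k$,
\begin{equation}\label{eq:kraw}
K_k(x,x')=\E\cos\big(\omega^\top(x-x')\big)=\E\Big(\frac{-1}{q-1}\Big)^J
=\sum_{l=0}^{d}\Big(\frac{-q}{q-1}\Big)^l\binom kl\frac{\binom dl}{\binom pl}.
\end{equation}
The last equality is the binomial expansion of $(1-\frac q{q-1})^J$. The hypergeometric variable $J$ has the law of a sum of independent Bernoulli variables \cite{VM}.

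\paragraph{Real features.}
We use the following facts from \cite{AH,Sz}. Write $t=x^\top x'$, $a=(p-1)/2$, and $(a)_l$ for the rising factorial. Then
\begin{equation}\label{eq:geg}
K_k(t)=\sum_{l\ge0}\frac{(-k)_l(k+p-2)_l}{(a)_l\,l!}\Big(\frac{1-t}2\Big)^l .
\end{equation}
This polynomial has the parity of $k$, has $k$ zeros in $(-1,1)$, and satisfies
\begin{equation}\label{eq:ode}
(1-t^2)K_k''-(p-1)tK_k'+k(k+p-2)K_k=0 .
\end{equation}
The spherical harmonics of degree $k$ have dimension $N_k=\frac{(2k+p-2)(k+p-3)!}{k!\,(p-2)!}$. The Poisson kernel is
\begin{equation}\label{eq:poisson}
\frac{1-\rho^2}{(1-2\rho t+\rho^2)^{p/2}}=\sum_kN_k\rho^kK_k(t).
\end{equation}
It multiplies harmonics of degree $k$ by $\rho^k$, so $e_k(\Sm\mu)=\rho^{2k}e_k(\mu)$. By Rodrigues' formula, the coefficient of $K_k$ in a smooth function $f$ is
\begin{equation}\label{eq:rod}
\frac{N_k}{2^k(a)_k}\,\E\big[f^{(k)}(t)(1-t^2)^k\big],\qquad\text{where }\frac{1-t}2\sim\mathrm{Beta}(a,a).
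\end{equation}

\paragraph{Invariant kernels.}
In both cases, each $K_k$ is positive semidefinite. Conversely, every continuous positive semidefinite kernel that depends only on the distance equals $\sum_kb_kK_k$ with summable $b_k\ge0$ \cite{Del,Sch}.

\section{The Spectrum of a Bounded Measure -- Proof of Lemma~\ref{lem:flat}}
\label{app:flat}

For a pair $x,x'$, define
\[
s_j=\frac{jd}p\ \text{ in case (C)},\qquad s_j=\frac{j(j+p-2)(1-t)}{p-1}\ \text{ in case (R)}.
\]
We first show that $K_j$ is small when $s_j$ is large. For $q=2$, a bound of this form appears in \cite{HKS}.

\begin{lemma}[Decay]\label{lem:decay}
In case (C), $|K_j|\le e^{-s_j/2}$, provided that $j,d\le p/2$ when $q=2$. In case (R), for $t\ge0$,
\[
|K_j(t)|\le2\exp\big(-\min\{s_j/4,\ (p-1)/17\}\big).
\]
\end{lemma}
\begin{proof}
In case (C), let $\pi_i$ be the parameters of the Bernoulli variables that sum to $J$, so that $\sum_i\pi_i=s_j$. If $q\ge3$, then $|K_j|\le\E2^{-J}=\prod_i(1-\pi_i/2)\le e^{-s_j/2}$. If $q=2$, then
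\[
|K_j|=\prod_i\sqrt{1-4\pi_i(1-\pi_i)}\le e^{-2\operatorname{Var}J},\qquad
\operatorname{Var}J=s_j\Big(1-\frac dp\Big)\frac{p-j}{p-1}\ge\frac{s_j}4 .
\]

In case (R), we may assume $j\ge1$. Put $\kappa=j(j+p-2)$ and $w=K_j'/K_j$. To the right of the largest zero of $K_j$, the function $w$ decreases from $+\infty$ to $w(1)=w_0:=\kappa/(p-1)$. On that interval, \eqref{eq:ode} and $w'\le0$ give
\[
(1-u^2)w(u)^2\ge(p-1)u\,w(u)-\kappa .
\]
If $w(u)=2w_0$ at some $u\ge3/4$, this yields $8(1-u)w_0^2\ge\kappa/2$, that is, $(1-u)w_0\ge(p-1)/16$. Define $t_1\ge\max\{t,3/4\}$ by
\[
(1-t_1)w_0=\min\{s_j/4,\ (p-1)/17\}.
\]
By continuity, $K_j$ has no zero on $[t_1,1]$, and $w_0\le w<2w_0$ there. Integrating $w$ gives $0<K_j(t_1)\le e^{-(1-t_1)w_0}$.

By \eqref{eq:ode}, Sonin's function $V(u)=K_j(u)^2+(1-u^2)K_j'(u)^2/\kappa$ has derivative $2(p-2)uK_j'(u)^2/\kappa$. It is therefore nondecreasing on $[0,1]$, and
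\[
K_j(t)^2\le V(t_1)\le K_j(t_1)^2\big(1+8(1-t_1)w_0^2/\kappa\big)\le2K_j(t_1)^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Maximum and average]\label{lem:nik}
If $u$ is a real polynomial of degree at most $D$, with $D\ge1$, and $W$ is a finite arithmetic progression, then
\[
\max_W|u|\le\frac{32D^2}{|W|}\sum_{j\in W}|u(j)|.
\]
\end{lemma}
\begin{proof}
This is clear if $|W|\le8D^2$. Otherwise, rescale so that $W=\{0,\dots,v\}$ with $v\ge8D^2$, and let $A$ be the maximum of $|u|$ on $[0,v]$. Markov's inequality for polynomials gives $|u'|\le2D^2A/v$. Hence $|u|\ge A/2$ on a subinterval of length $v/(4D^2)\ge2$. This subinterval contains at least $|W|/(16D^2)$ points of $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The case $k=0$ is trivial. For $k\ge1$, let $W$ be the set of $j\in(k/2,k]$ with the parity of $k$. Then $|W|\ge k/4$, and $s_k/4\le s_j\le s_k$ for $j\in W$.

Fix $x,x'$. We claim that $j\mapsto K_j(x,x')$ is within $\eta$, on $W$, of a polynomial of degree at most $2D$, where $D=\lceil200\log(2/\eta)\rceil$. Replacing $t$ by $-t$, or $d$ by $p-d$ when $q=2$, multiplies $K_j$ by $(-1)^j$, which is constant on $W$. We may thus assume that Lemma~\ref{lem:decay} applies.

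If $s_k\ge16\log(2/\eta)$, that lemma gives $|K_j|\le\eta$ on $W$, and the zero polynomial works. Otherwise, consider the expansion \eqref{eq:kraw} or \eqref{eq:geg} of $K_j$. Its term of index $l$ is a polynomial in $j$ of degree at most $2l$. For integers $j\ge0$, this term is at most $(2s_j)^l/l!$ in absolute value. In case (C), this follows from $\binom dl/\binom pl\le(d/p)^l$. In case (R), the term vanishes for $l>j$, and for $0\le i<j$ we have $(j-i)(j+p-2+i)\le j(j+p-2)$. Since $D\ge4es_k$, dropping the terms with $l>D$ costs at most
\[
\sum_{l>D}(2es_k/l)^l\le2^{-D}\le\eta .
\]
This proves the claim.

Integrate these polynomials against $\mu\otimes\mu$. We obtain a polynomial $u$ of degree at most $2D$ with $|e_j(\mu)-u(j)|\le4\eta$ on $W$. Since $e_j(\mu)\ge0$, Lemma~\ref{lem:nik} gives
\[
e_k(\mu)\le4\eta+128D^2\Big(\frac4k\sum_{j\in W}e_j(\mu)+4\eta\Big).
\]
Finally, $1/k\le2/(j+1)$ for $j\le k$.
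\end{proof}

\section{Information Domination -- Proof of Theorem~\ref{thm:dom}}
\label{app:dom}

\subsection{Weights of the Release}

Define $\lambda_k\ge0$ by $\E\cos(\omega^\top(x-x'))=\sum_k\lambda_kK_k(x,x')$. For a signed measure $\Delta$ on $\sZ$, let $\Delta_y$ be its part with label $y$. Averaging over $b$ and $\phi$ gives
\begin{equation}\label{eq:norm}
\|\Delta\|_F^2:=\E\ip F\Delta^2=\frac12\sum_y\sum_k\lambda_ke_k(\Delta_y).
\end{equation}
In case (C), $\lambda_k$ is the probability of drawing $k$. Thus $\lambda_k=\lambda_{p-k}\ge c/((k+1)\log p)$.

\begin{lemma}[Weights on the sphere]\label{lem:weights}
In case (R), $\lambda_k\ge c/((k+1)\log^2(k+2))$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Given $\tau$, the kernel is $e^{-\tau(1-t)}$. By \eqref{eq:rod}, its coefficients are
\[
\lambda_k(\tau)=\frac{N_k}{(a)_k}\,\E\big[(2\tau v)^ke^{-2\tau v}(1-v)^k\big],\qquad v\sim\mathrm{Beta}(a,a).
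\]
Moreover,
\[
\lambda_k=\frac1\pi\int_0^\infty\frac{\lambda_k(\tau)}{1+\log^2\tau}\,\frac{d\tau}\tau .
\]
For $k=0$, use $\lambda_0(\tau)\ge e^{-2\tau}$. For $k\ge1$, the measure $\lambda_k(\tau)\,d\tau/\tau$ has total mass
\[
\frac{N_k\,(k-1)!}{(2a)_k}=\frac{2k+p-2}{k(k+p-2)}\ge\frac1k .
\]
After normalization, it is the law of $\tau=\xi_k/(2v)$ with an independent $v\sim\mathrm{Beta}(a,a+k)$. Here $\xi_s$ denotes a Gamma variable of shape $s$.

Under this law, $\Pr(\tau<1/20)\le\Pr(\xi_1<1/10)\le1/10$. Next, write $1/v=1+\xi_{a+k}/\xi_a$ with independent variables. Since $a\ge1$, we have $\E\xi_a^{-1/2}=\E\xi_a^{1/2}/(a-\frac12)\le2/\sqrt a$. Hence $\E\sqrt\tau\le\sqrt k\,(1+2\sqrt{1+k})\le4k$. At least $4/5$ of the mass therefore lies in $[1/20,1600k^2]$, where $1+\log^2\tau\le C\log^2(k+2)$.
\end{proof}

\subsection{Test Functions in Random Coordinates}

\begin{lemma}[Domination of quadratic forms]\label{lem:quad}
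Let $\psi$ be a function of the features with $|\psi|\le1$, and let $\|\mu\|_1\le2$. For uniform $g\in G$,
\[
\E\ip{\psi\circ g}{\Sm\mu}^2\le C\Gamma\sum_k\lambda_ke_k(\mu)+\frac{\beta^2}{36n}.
\]
\end{lemma}
\begin{proof}
The kernel $\E[\psi(gx)\psi(gx')]$ is positive semidefinite, depends only on the distance, and is at most $1$ on the diagonal. It is continuous because rotations act continuously on $L^2$. It thus equals $\sum_kb_kK_k$ with $b_k\ge0$ and $\sum_kb_k\le1$, and the left side of the lemma is $\sum_kb_ke_k(\Sm\mu)$.

Let $\eta=(\beta/n)^{C_1}$. All additive errors below are $O(\eta\log^2(2/\eta))$. Since $\beta/n\le1/4$, they total at most $\beta^2/(36n)$ for a large absolute constant $C_1$. Fix such a $C_1$. Then choose $C_0$ so that $p\ge C_0\Lambda$ implies $p-1\ge17\log(2/\eta)$.

\emph{Case (C).} Lemma~\ref{lem:flat} and the bound on $\lambda_j$ give
\[
e_k(\mu)\le C\Gamma\sum_j\lambda_je_j(\mu)+O(\eta\log^2(2/\eta)),
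\]
unless $q=2$ and $k>p/2$. In that case, multiply $\mu$ by $(-1)^{x_1+\dots+x_p}$. This exchanges $e_j$ and $e_{p-j}$, and $\lambda_j=\lambda_{p-j}$, so the same bound holds. Now sum against $b_k$.

\emph{Case (R).} Let $k_0=\lceil4L^2\beta^{-2}\log(1/\eta)\rceil$. The degrees $k>k_0$ contribute at most $4\rho^{2k_0}\le4\eta$. By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:harm}
\sum_{j\le k_0}\frac{e_j(\mu)}{j+1}\le C\log^2(L\Lambda/\beta)\sum_j\lambda_je_j(\mu).
\end{equation}
If $p\ge C_0\Lambda$, apply Lemma~\ref{lem:flat} to each $k\le k_0$ and use \eqref{eq:harm}.

If $p<C_0\Lambda$, then $p'=p+2$ by \eqref{eq:dim}. The kernel is then a combination of the zonal functions $K_k^+$ of the unit sphere of $\R^{p+2}$, with nonnegative weights of sum at most $1$. These have the generating function
\[
\sum_k\binom{k+p-1}kK_k^+(t)\,u^k=(1-2ut+u^2)^{-p/2}.
\]
Comparing with \eqref{eq:poisson} gives
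\[
\binom{k+p-1}kK_k^+=N_kK_k+N_{k-2}K_{k-2}+\cdots .
\]
The binomial coefficient increases with $k$, so
\[
b_j\le\frac{N_j}{\binom{j+p-1}j}=\frac{(p-1)(2j+p-2)}{(j+p-1)(j+p-2)}\le\frac{2p}{j+1}\le\frac{2C_0\Lambda}{j+1}.
\]
We conclude again by \eqref{eq:harm}.
\end{proof}

\subsection{From Quadratic Forms to Information}

The first step below is a standard estimate for private channels \cite{DJW,ENU}.

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Let $\Delta=P-\E P$. It has total mass zero, and $\|\Delta\|_1\le2$.

An $\epsilon$-LDP randomizer $R$ has densities $\pi_o(z)\in[e^{-\epsilon},e^\epsilon]$ with respect to the law $\nu$ of $R(z_0)$, for a fixed $z_0$. Put $\psi_o=(\pi_o-1)/(e^\epsilon-1)$, so that $|\psi_o|\le1$. For a message $O'\sim RP$ we have $I(P;O')\le\E\,\mathrm{KL}(RP\|\nu)\le\epsilon$. Bounding KL by $\chi^2$ also gives
\begin{equation}\label{eq:upper}
I(P;O')\le\E\int\frac{\ip{\pi_o}\Delta^2}{\ip{\pi_o}{\E P}}\,\nu(do)
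\le9\epsilon^2\,\E\int\ip{\psi_o}\Delta^2\,\nu(do),
\end{equation}
because $e^\epsilon(e^\epsilon-1)^2\le9\epsilon^2$. For the scale-free report, Pinsker's inequality gives
\begin{equation}\label{eq:lower}
I(P;O)\ge\tfrac12c_\epsilon^2\,\E\|\Delta\|_F^2\ge\tfrac1{10}\epsilon^2\,\E\|\Delta\|_F^2 .
\end{equation}

Let $S$ be the public seed and $O_1',\dots,O_n'$ the messages used by $\sA$. The pair $(g,S)$ is independent of $P$, and the messages are independent given $(P,g,S)$. Hence
\[
I(P;\sA(P))\le\sum_{i=1}^nI(P;O_i'\mid g,S)\le n .
\]
Apply \eqref{eq:upper} to each term, with input distribution $g\Sm P$. The functions $\psi_o$ and the measure $\nu$ do not depend on $g$. Lemma~\ref{lem:quad} and \eqref{eq:norm} therefore give
\[
\E_g\ip{\psi_o\circ g}{\Sm\Delta}^2\le2\sum_y\E_g\ip{\psi_o(g\,\cdot,y)}{\Sm\Delta_y}^2\le C\Gamma\|\Delta\|_F^2+\frac{\beta^2}{9n}.
\]
Summing over the users yields $I(P;\sA(P))\le Cn\Gamma\epsilon^2\,\E\|\Delta\|_F^2+\beta^2$. Now use \eqref{eq:lower}.
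\end{proof}

\paragraph{Approximate privacy.}
The proof used only that $\pi_o(z)\in[e^{-\epsilon},e^\epsilon]$. Given an $(\epsilon,\delta)$-LDP randomizer, discard its singular part with respect to $\nu$ and clip its density to this interval. This removes mass at most $\delta$ and adds mass at most $\delta$. Then restore total mass $1$ by raising or lowering the density within the interval. Each output law moves by at most $\delta$ in total variation, so the accuracy changes by at most $n\delta$.

\section{Transfer Proofs}

\subsection{Compressing the Target -- Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

Let $P$ be a random distribution with finitely many possible values. Given $P$, let $O_1,O_2,\dots$ be i.i.d.\ with law $QP$, and write $O_{\le t}=(O_1,\dots,O_t)$. Call a random variable $U$ a \emph{target at time $t$} if, given $P$, the outputs after time $t$ are independent of $(U,O_{\le t})$. Its \emph{information} is $I(U;P\mid O_{\le t})$. Let $T=\lceil\gamma M\rceil$.

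\begin{lemma}[One compression]\label{lem:compress}
Let $U$ be a target at time $t$ with information at most $D'$. There is a deterministic $s\in\{t,\dots,t+T-1\}$ with the following property. Define
\[
P'=\E[P\mid U,O_{\le s}],\qquad U'=\sA(P'),
\]
where $\sA$ uses fresh randomness. Then $U'$ is a target at time $s$ with information at most $D'/\gamma+\beta^2$, and $\E\ip{U'}P=\E\ip{U'}{P'}$.
\end{lemma}
\begin{proof}
By the chain rule and data processing,
\[
\sum_{s=t}^{t+T-1}I(U;O_{s+1}\mid O_{\le s})=I(U;O_{t+1},\dots,O_{t+T}\mid O_{\le t})\le I(U;P\mid O_{\le t})\le D'.
\]
Choose $s$ for which the summand is at most $D'/T$. The variable $U'$ is generated from $(U,O_{\le s})$ and fresh randomness. It is therefore a target at time $s$, and it is independent of $P$ given $(U,O_{\le s})$. The second fact gives $\E\ip{U'}P=\E\ip{U'}{P'}$.

Given $(U,O_{\le s})$, the output $O_{s+1}$ has law $QP'$, since $P\mapsto QP$ is linear. The same is then true given $(P',O_{\le s})$. We may thus apply \eqref{eq:dom} to the conditional law of $P'$ given $O_{\le s}$, with $O_{s+1}$ in the role of $O$:
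\begin{align*}
I(U';P\mid O_{\le s})&\le I(U';P'\mid O_{\le s})\le M\,I(P';O_{s+1}\mid O_{\le s})+\beta^2\\
&\le M\,I(U;O_{s+1}\mid O_{\le s})+\beta^2\le D'/\gamma+\beta^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We first construct a learner for each finitely supported prior.

\emph{The target in (i).} Start from $U_0=\sA(P)$ at time $0$. Its information is at most $D$, and $\E\ip{U_0}P\le\E\opt(P)+\alpha$. Apply Lemma~\ref{lem:compress} $r$ times. At each step, $P'\in\sP$ by convexity and $U\in\sH$. Therefore
\[
\E\ip{U'}P=\E\ip{\sA(P')}{P'}\le\E\opt(P')+\alpha\le\E\ip U{P'}+\alpha=\E\ip UP+\alpha .
\]
The final target has time at most $rT$ and expected excess risk at most $(r+1)\alpha$. Since $\gamma\ge2$, its information is at most $D\gamma^{-r}+2\beta^2\le3\beta^2$.

\emph{The target in (ii).} Here the prior is on pairs $(i,P)$ with $P\in\sP_i$. Start from $U_0=i$, whose information is at most $\log N$, and apply the lemma once. By convexity $P'\in\sP_i$, so
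\[
\E\ip{U'}P\le\E\ip{h_i}{P'}+\alpha=\E\ip{h_i}P+\alpha .
\]
The final target $U'$ has time at most $T$ and information at most $2\beta^2$.

\emph{The learner.} In both cases, let $U$ be the final target and $s$ its time. The learner draws $\hat h$ from the conditional law of $U$ given $O_{\le s}$. The KL divergence of the law of $(P,O_{\le s},U)$ from that of $(P,O_{\le s},\hat h)$ is $I(U;P\mid O_{\le s})\le3\beta^2$. Risks lie in $[0,1]$, so Pinsker's inequality gives
\[
\E\ip{\hat h}P\le\E\ip UP+\sqrt{3/2}\,\beta .
\]
Round $\hat h$ to a finite $(\beta/2)$-net of $\sH$, fixed independently of the prior. The two losses add up to less than $2\beta$.

\emph{Removing the prior.} A randomized learner with values in the net is a measurable map from the outputs to a finite-dimensional simplex. These maps form a convex weak-$*$ compact set in $L^\infty$ of the dominating measure, and each expected risk is affine and continuous on it. By the minimax theorem, any finitely many of the required inequalities are met by a single learner. By compactness, one learner meets them all.
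\end{proof}

\subsection{Linear Correction -- Proof of Proposition~\ref{prop:inv}}
\label{app:inv}

The map $\sA$ estimates $\ip fP$ with mean absolute error at most $2\alpha$. Let $u=1/(2c_\epsilon\sqrt M)$, and let $P$ be uniform on two distributions with $\|P_0-P_1\|_F\le u$. Bounding KL by $\chi^2$ gives
\[
I(P;O)\le\frac{c_\epsilon^2u^2}{4(1-c_\epsilon^2)}\le\frac1{12M}.
\]
By Theorem~\ref{thm:dom}, $I(P;\sA(P))\le1/12+\alpha^2\le1/8$. By Pinsker's inequality, $\sA(P_0)$ and $\sA(P_1)$ are within $1/2$ in total variation. Their mean errors then sum to at least $|\ip f{P_0-P_1}|/2$, so $|\ip f{P_0-P_1}|\le8\alpha$.

Every $\Delta$ of total mass zero with $\|\Delta\|_1\le2$ is a difference of two distributions. By homogeneity, every $\Delta$ of total mass zero satisfies
\[
\ip f\Delta\le4\alpha\|\Delta\|_1+(8\alpha/u)\|\Delta\|_F .
\]
Let $v$ range over the weakly compact ball of radius $8\alpha/u$ in $L^2$ of the law of $(\omega,\phi,b)$. Let $\Delta$ range over measures of total mass zero with $\|\Delta\|_1\le1$. The minimax theorem gives
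\[
\min_v\min_{a\in\R}\big\|f-a-\E[vF]\big\|_\infty=\min_v\sup_\Delta\ip{f-\E[vF]}\Delta
=\sup_\Delta\Big(\ip f\Delta-\frac{8\alpha}u\|\Delta\|_F\Big)\le4\alpha .
\]
Take $w=v/c_\epsilon$ for a minimizer $v$. Then $\E[wB\mid z]=\E[vF(z)]$ and $\E w^2\le256\alpha^2M$. \qed

\section{Lower Bounds -- Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

For $A\subseteq\{1,\dots,p\}$, let $\chi_A(x,y)=y\,(-1)^{\sum_{i\in A}x_i}$. These functions are orthonormal under the uniform law on $\sZ$. Let $W_A$ be the squared coefficient of $\chi_A$ in the function $\psi_o$ of \eqref{eq:upper}, averaged over $o\sim\nu$, over the $m$ users and over the seed. By Bessel's inequality, $\sum_AW_A\le1$.

\emph{(i)} Choose $k\in\{1,\dots,p\}$ with $\sum_{|A|=k}W_A\le1/p$. Let $N=\binom pk$ and $\Phi=(\chi_A)_{|A|=k}/\sqrt N$. Consider the losses $(1-\theta^\top\Phi)/2$ with $\|\theta\|\le1$, and allow all distributions. This task is symmetric.

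In a dedicated protocol, each user applies Randomized Response to $\chi_A$ for a uniform set $A$ of size $k$. With $n$ users, this gives an unbiased estimate of $\E_P\Phi$ with mean squared error at most $N/(nc_\epsilon^2)$. Taking $\theta$ in the direction of the estimate gives accuracy $3\sqrt{N/(n\epsilon^2)}$.

For the lower bound, draw $v$ uniformly from $\{-1,1\}^N$. Let $P_v$ have density $1+s\sum_{|A|=k}v_A\chi_A$, where $s^2=pN/(72m\epsilon^2)$. The assumption on $m$ gives $sN\le1$, so this is a distribution, and $\E_{P_v}\Phi=sv/\sqrt N$. By \eqref{eq:upper}, the messages carry at most $9\epsilon^2s^2m/p=N/8$ nats about $v$. For fixed $\|\theta\|\le1$, the variable $\theta^\top v$ is $1$-subgaussian. The Donsker--Varadhan inequality then gives $\E\,\hat\theta^\top v\le\sqrt{2N/8}=\sqrt N/2$ for any learner. Its expected excess risk is therefore at least
\[
\frac s4\ge\frac1{34}\sqrt{\frac{pN}{m\epsilon^2}} .
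\]
The dedicated protocol matches this with $\lceil102^2m/p\rceil$ users.

\emph{(ii)} Choose $A$ with $W_A\le2^{-p}$, and consider the two losses $(1\pm\chi_A)/2$. Randomized Response on $\chi_A$ reaches accuracy $1/4$ with $O(\epsilon^{-2})$ users. Let $P_\pm$ have density $1\pm\chi_A$. On these two distributions, the excess risk is the probability of choosing the wrong sign. By Fano's inequality, accuracy $1/4$ requires at least a constant amount of information about a uniform sign. By \eqref{eq:upper}, the messages carry at most $9\epsilon^2m2^{-p}$ nats.

\emph{(iii)} Take the task of (ii) with $A=\{1,\dots,p\}$, which is symmetric. For each label, $P_+-P_-$ is, up to sign, the product measure $\bigotimes_{i\le p}\frac12(\delta_1-\delta_{-1})$. After adding noise, each factor has norm $\mathrm{TV}(\mathcal N(1,\sigma^2),\mathcal N(-1,\sigma^2))\le1/\sigma$. The two laws of a released record are thus within $\sigma^{-p}$ in total variation. An error probability of at most $1/4$ requires $m\sigma^{-p}\ge1/2$. \qed

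\end{document}
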